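# How Many Controls Can Bayesian Double Machine Learning Handle? A Sharp Lower Bound over Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the $n^{3/4}$ limit on the number of controls in Bayesian Double Machine Learning (BDML) is not an artifact of its conjugate prior. We study the Gaussian linear reduced-form model with $n$ observations and $p$ controls, where $n^{3/4}\ll p\ll n$. Take any proper prior that does not depend on the data and gives probability at least $e^{-Cp}$ to bounded coefficients and a well-conditioned error covariance. It may be hierarchical, sparse, or dependent across equations. For every $r_n=o(p^2/n^2)$, we construct a sequence of correctly specified data-generating processes, with bounded coefficients and nearly isotropic Gaussian controls, under which the posterior for the causal effect falls more than $r_n$ to one side of the truth. Equal-tailed credible intervals then have coverage tending to zero, although least squares remains valid. The rate $p^2/n^2$ is attained by the original BDML prior. We also find the exact price of doing better. A proper, data-independent prior can be uniformly $\sqrt n$-consistent over coefficients of norm at most $R$ only if it gives probability at most $(M/R)^{p(1+o(1))}$ to coefficients of norm at most $M<R$ with a well-conditioned error covariance. This bound is attained.

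## 1 Introduction

A researcher who adjusts for many controls usually believes that most of their coefficients are small. If they were not, the controls would predict the outcome and the treatment almost perfectly. Bayesian methods offer a natural way to use this belief, but shrinking the coefficients on the controls can bias the coefficient on the treatment. Hahn et al. (2018) named this problem regularization-induced confounding (RIC). Linero (2021) traced it to priors that are unintentionally dogmatic about selection bias.

DiTraglia and Liu (2025) address RIC with Bayesian Double Machine Learning (BDML). They regress both outcome and treatment on the $p$ controls, scale the priors so that the implied R-squared values stay away from zero and one, and read the causal effect off the error covariance matrix. This lowers the order of the bias from $p/n$ to $p^2/n^2$, so that $\sqrt n$-consistency extends from $p=o(n^{1/2})$ to $p=o(n^{3/4})$. Ordinary least squares (OLS), however, is $\sqrt n$-consistent whenever $p=o(n)$. It is tempting to think that a richer prior would close the remaining gap, for example one that learns the amount of shrinkage and the correlation between the two coefficient vectors.

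In this paper, we show that no such prior closes the gap in the worst case. We work in the Gaussian linear model with $p$ between $n^{3/4}$ and $n$, and allow any proper joint prior that is specified without reference to the data. We ask only that it give probability at least $e^{-Cp}$ to bounded coefficients and a well-conditioned error covariance. For each such prior, there are data-generating processes (DGPs) with bounded coefficients under which the posterior and its mean miss the causal effect by more than any prescribed $o(p^2/n^2)$ amount. These DGPs may change with $n$. Their controls are iid Gaussian, with covariance converging to the identity in spectral norm.

The result is sharp in two ways. First, the conjugate BDML prior attains the rate $p^2/n^2$, so it is rate-optimal among all of these priors. Second, the exponent in our prior mass condition is exact. We give a prior on the boundary of the condition that satisfies a Bernstein–von Mises (BvM) theorem for all $p=o(n)$. The role of dogmatism therefore reverses at $n^{3/4}$. Below this threshold, BDML achieves valid inference with moderate beliefs about R-squared. Above it, a proper, data-independent prior can be valid over a ball of coefficients only if it is exponentially sure that the coefficients lie outside every smaller ball, or that the error covariance is extreme.

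This paper relates to a literature on frequentist failures of Bayesian inference in high dimensions (Robins and Ritov, 1997; Ritov et al., 2014; Ritov, 2025). For the partially linear model, the examples of Ritov et al. (2014), like the dogmatism results of Linero (2021), rest on prior independence between the outcome and treatment equations. BDML and the re-parameterization of Walker (2025) remove that independence, and our bound does not use it. Our notion of a lower bound on posterior contraction follows Castillo (2008).

The closest result that we know of is due to Finocchio and Schmidt-Hieber (2020). In a Gaussian sequence model with a fixed fraction of nuisance means, they show that the posterior for the error variance can be inconsistent under any fixed iid prior on the means. They also show that a hierarchical prior repairs the problem. We allow arbitrary dependence and find that, once the covariance of the controls is slightly uncertain, hierarchy is no longer a remedy.

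The proof pairs datasets that have almost the same posterior but different OLS estimates. It borrows three familiar devices: fictitious observations (Theil and Goldberger, 1961), injectivity of monotone maps (Minty, 1962), and the use of concentration and convexity to control derivatives of a log partition function, which is standard for spin glasses (Panchenko, 2013).

Section 2 sets out the model and Section 3 explains the pairing. Section 4 states the lower bound and shows that it is sharp. All proofs are collected in Appendix A.

## 2 The Model

The outcome $Y_i$, treatment $D_i$ and controls $X_i\in\mathbb R^p$ satisfy
$$Y_i=\alpha D_i+X_i'\beta+\varepsilon_i,\qquad D_i=X_i'\gamma+V_i,$$
where $\varepsilon_i$ and $V_i$ are centered normal errors, independent of each other and of $X_i$. Put $\delta=\beta+\alpha\gamma$, $W=[Y\ \ D]$ and $B=[\delta\ \ \gamma]$. The reduced form is
$$W=XB+E,\qquad E_i\mid X\sim\text{iid Normal}_2(0,\Sigma).\tag{1}$$
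With $\Omega=\Sigma^{-1}$ we have $\alpha=\Sigma_{12}/\Sigma_{22}=-\Omega_{12}/\Omega_{11}$ and $\sigma_\varepsilon^2=1/\Omega_{11}$. BDML combines a prior $\Pi$ on $(B,\Sigma)$ with the likelihood
$$\mathcal L=|\Omega|^{n/2}\exp\{-\tfrac12\operatorname{tr}\Omega(W-XB)'(W-XB)\}.$$
The structural and reduced-form parameters are in one-to-one correspondence, so a joint prior on the former is also a prior of this kind.

Stars denote true values. Let $G=X'X$, $\hat B=G^{-1}X'W$, $S=(W-X\hat B)'(W-X\hat B)$ and $\nu=n-p$. Given $X$, the statistics $\operatorname{vec}\hat B\sim\text{Normal}(\operatorname{vec}B^*,\Sigma^*\otimes G^{-1})$ and $S\sim\text{Wishart}(\nu,\Sigma^*)$ are independent. The OLS estimator of $\alpha$ is $\hat\alpha(S)=S_{12}/S_{22}$. With $S_{11\cdot2}=S_{11}-S_{12}^2/S_{22}$,
$$\hat\alpha\mid(X,\hat B,S_{22},S_{11\cdot2})\sim\text{Normal}(\alpha^*,\sigma_\varepsilon^{*2}/S_{22}).\tag{2}$$

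We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the largest absolute entry. The notation $a_n\prec b_n$ means $a_n/b_n\to0$. Throughout, $w=p/n$.

## 3 Twin Datasets

Suppose we add a fictitious observation that lies exactly on the regression line fitted by the posterior. The posterior should hardly react. If the prior has shrunk the coefficients, however, the new observation is off the OLS line, so $S$ changes and $\hat\alpha$ changes with it.

To make this precise, split $X=[X_1\ \ X_2]$ into its first column and the rest. Let $B_1'$ be the first row of $B$ and $B_2$ the remaining rows. Define
$$a=X_1'X_1,\quad \hat\phi=X_2'X_1/a,\quad H=X_2'X_2-a\hat\phi\hat\phi',\quad z=W'X_1/a,\quad x=B_1+B_2'\hat\phi .$$
Here $z\in\mathbb R^2$ is the OLS estimate of $x$, and
$$(W-XB)'(W-XB)=S+a(z-x)(z-x)'+(\hat B_2-B_2)'H(\hat B_2-B_2).\tag{3}$$

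Hold $(\hat\phi,H,\hat B_2)$ fixed. Write $\Pi_{a,z,S}$ for the posterior and $\langle\cdot\rangle$ for its expectation. We measure shrinkage by
$$d=z-x_0,\qquad x_0=\langle\Omega\rangle^{-1}\langle\Omega x\rangle .$$
For $t>0$, the *twin* of $(a,z,S)$ has $(1+t)a$ in place of $a$, and in place of $(z,S)$ it has
$$T_t(z,S)=\Big(z-\frac{t}{1+t}\,d,\ \ S+\frac{ta}{1+t}\,dd'\Big).\tag{4}$$

**Lemma 1 (Twin datasets).** *Let $\Pi$ be any probability distribution on $(B,\Sigma)$ and let $a,t>0$.*

*(i) The twin posterior $\Pi_{(1+t)a,\,T_t(z,S)}$ has density proportional to $\exp\{-\frac{ta}{2}(x-x_0)'\Omega(x-x_0)\}$ with respect to $\Pi_{a,z,S}$.*

*(ii) The map $T_t$ is smooth and one-to-one on $\mathbb R^2\times\{S>0\}$, with Jacobian determinant at least $(1+t)^{-2}$.*

By part (i), the two posteriors nearly agree when $x$ is concentrated. By part (ii), no prior can squeeze the twins into a set of negligible volume. Meanwhile, for $k\ge0$,
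$$\frac{\partial}{\partial k}\hat\alpha(S+k\,dd')=\frac{S_{22}\,d_2\,\{d_1-\hat\alpha(S)d_2\}}{(S_{22}+kd_2^2)^2}.\tag{5}$$
If both $d_2$ and $d_1-\hat\alpha d_2$ are of order $p/n$, then passing to the twin moves OLS by an amount of order $tp^2/n^2$. Since OLS tracks the truth to within $n^{-1/2}$, the posterior cannot be right at both datasets.

Two things remain to be shown in the Appendix. The first is that every prior in our class shrinks this much somewhere. The second is that the twins can be generated by iid sampling from (1).

## 4 Asymptotic Properties

### 4.1 Assumptions

For $M>0$ and $K\ge1$, let
$$\Theta(M,K)=\{(B,\Sigma):\ \|B\|\le M,\ \ K^{-1}I_2\le\Sigma\le KI_2\}.$$
Let $\mathcal P_n(R,K)$ be the set of DGPs in which (1) holds with $(B^*,\Sigma^*)\in\Theta(R,K)$, and $X_i\sim\text{iid Normal}_p(0,\Sigma_X)$ with $\frac12I_p\le\Sigma_X\le2I_p$.

**Assumption 1 (Rate Restrictions).** $n^{3/4}\prec p\prec n$.

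**Assumption 2 (Design-Free Prior).** *$\Pi=\Pi_n$ is a probability distribution on $(B,\Sigma)$. It may depend on $n$ and $p$, but not on $(X,W)$.*

**Assumption 3 (Prior Mass).** *For some constants $0<M<R$ and $K\geq1$,*
$$\liminf_{n\to\infty}\ \frac1p\log\Pi_n\{\Theta(M,K)\}>\log(M/R).$$

### 4.2 Prior Properties

When $\Sigma$ and $\Sigma_X$ are well conditioned, bounding $\|B\|$ amounts to keeping both reduced-form R-squared values away from one. Assumption 3 holds for some $R$ whenever this event has prior probability at least $e^{-Cp}$. The leading example is the conjugate BDML prior
$$\Sigma\sim\text{Inverse-Wishart}(\nu_0,\Sigma_0),\quad \delta\sim\text{Normal}_p(0,I/\tau_\delta),\quad\gamma\sim\text{Normal}_p(0,I/\tau_\gamma),\tag{6}$$
with independent components, fixed $(\nu_0,\Sigma_0)$, and $\tau_\delta,\tau_\gamma\asymp p$. The following coefficient priors also qualify, when combined with an independent, fixed, proper prior on $\Sigma$.

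- *Dependent hierarchical priors.* The rows of $B$ are iid $\text{Normal}_2(0,\Phi/p)$ given $\Phi$, which has any fixed proper hyperprior. Then $\|B\|$ is bounded in prior probability.
- *BDML-Hier.* DiTraglia and Liu (2025) give the two prior variances independent Inverse-Gamma$(2,2)$ hyperpriors. Both fall below $1/p$ with probability at least $e^{-4p}$, and then $\|B\|\le2$ with probability at least $1/2$. Any $R>2e^4$ suffices.
- *Spike-and-slab priors* that give the empty model probability at least $e^{-Cp}$. Any $R>0$ suffices.

### 4.3 Posterior Properties

Our main result is the following.

**Proposition 1 (Lower bound over priors).** *Suppose that Assumptions 1–3 hold, and let $r_n\prec p^2/n^2$. For large $n$ there are DGPs $P_n^*\in\mathcal P_n(R,2K)$, with $\|\Sigma_X-I_p\|\to0$, such that:*

*(i) in $P_n^*$-probability,*
$$\max\big\{\Pi(\alpha>\alpha^*+r_n\mid X,W),\ \Pi(\alpha<\alpha^*-r_n\mid X,W)\big\}\to1;$$

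*(ii) $P_n^*\big(\,|\mathbb E[\alpha\mid X,W]-\alpha^*|>r_n\big)\to1$.*

Under Assumption 1 we may take $r_n\succ n^{-1/2}$. Neither the posterior mean nor the posterior median is then uniformly $\sqrt n$-consistent. Along $P_n^*$, the BvM theorem fails and equal-tailed credible intervals of any fixed level have coverage tending to zero.

**Remark 1 (Scope).** Proposition 1 is an asymptotic, worst-case statement. The DGP depends on the prior and on $n$. We do not claim failure at a single fixed square-summable coefficient sequence. Two-step procedures that build a first-stage estimate into the prior, as in Hahn et al. (2020) and Linero (2021), fall outside Assumption 2.

**Remark 2 (Proportional regime).** The proof applies along any subsequence of sample sizes, which yields a finite-sample version. Fix $M<R$, $K$ and $c_0,\epsilon>0$. There is a $c>0$ such that, whenever $n^{3/4}/c\le p\le cn$ and a design-free prior has $\Pi\{\Theta(M,K)\}\ge(M/R)^pe^{c_0p}$, some DGP in $\mathcal P_n(R,2K)$ satisfies
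$$\mathbb E\,\Pi(|\alpha-\alpha^*|\le cp^2/n^2\mid X,W)\le\epsilon.$$
Otherwise, counterexamples with $c\to0$ would contradict Proposition 1. In particular, such a posterior is not uniformly consistent when $p/n$ tends to a sufficiently small positive constant.

### 4.4 Bernstein–von Mises theorem

We now show that the rate in Proposition 1 is attained and that each assumption matters. Say that *BvM holds on* $\mathcal P_n(R,K)$ if, in probability along every sequence of DGPs in this set,
$$\Big\|\Pi(\alpha\in\cdot\mid X,W)-\text{Normal}\Big(\hat\alpha,\ \frac{\sigma_\varepsilon^{*2}}{n\Sigma^*_{22}}\Big)\Big\|_{TV}\to0.$$
Say that the posterior *contracts at rate* $\epsilon_n$ if $\Pi(|\alpha-\alpha^*|>k_n\epsilon_n\mid X,W)\to0$ in the same sense whenever $k_n\to\infty$.

**Proposition 2 (Sharpness).** *Let $1\prec p\prec n$, $R>0$ and $K>1$. The following hold on $\mathcal P_n(R,K)$.*

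*(i) Under prior (6) with $\tau=\max(\tau_\delta,\tau_\gamma)=O(p)$, the posterior contracts at rate $n^{-1/2}+\tau p/n^2$. BvM holds if $\tau p\prec n^{3/2}$.*

*(ii) In (6), set $\tau_\gamma=\sqrt{np}$ and make $\delta$ uniform on the ball of radius $R+w^{1/4}$. Then BvM holds, and $p^{-1}\log\Pi\{\Theta(M,K)\}\to\log(M/R)$ for every $0<M<R$.*

*(iii) Let $\Sigma$ have the prior in (6) truncated to $\|\Sigma\|\le\lambda_{\min}(G)/p$, and let*
$$\operatorname{vec}B\mid\Sigma\sim\text{Normal}(0,\ I_{2p}/p-\Sigma\otimes G^{-1}).$$
*This design-dependent prior has $\Pi(\|B\|\le2\mid\Sigma)\ge1/2$, and BvM holds.*

Part (i) builds on the tilted Inverse-Wishart representation of DiTraglia and Liu (2025). With $\tau\asymp p$, it gives BvM for $p\prec n^{3/4}$ and matches Proposition 1 above that threshold. Part (iii) shows that Assumption 2 cannot be dropped. Part (ii) shows that the strict inequality in Assumption 3 cannot be weakened, which gives the following conclusion.

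**Corollary 1 (The price of $\sqrt n$-consistency).** *Suppose that Assumptions 1–2 hold and that the posterior contracts at rate $n^{-1/2}$ on $\mathcal P_n(R,2K)$, where $K>1$. Then*
$$\limsup_{n\to\infty}\ \frac1p\log\Pi_n\{\Theta(M,K)\}\le\log(M/R)\qquad\text{for every }0<M<R.$$
*There is a prior satisfying these conditions for which equality holds at every such $M$.*

If $\sqrt n$-contraction is required for every $R$, then each $\Theta(M,K)$ must receive prior probability that vanishes faster than any exponential in $p$. Normal priors with a fixed variance behave in this way, and by Proposition 2(i) they satisfy BvM for all $p\prec n$. They do so while asserting that both R-squared values are essentially one.

## A Proofs

The positive constants $c,C$ do not depend on $n$ and may change from line to line. We abbreviate "with probability approaching one" to w.p.a.1. Symmetric $2\times2$ matrices are identified with $\mathbb R^3$.

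**Proof of Lemma 1.** Put $y=\Omega x$ and $h(\Omega,y)=\frac12y'\Omega^{-1}y$. The function $h$ is convex, because it equals $\sup_v\{v'y-\frac12v'\Omega v\}$. By (3), the part of $\log\mathcal L$ that involves $(a,z,S)$ is
$$\operatorname{tr}(\xi_1\Omega)+\xi_2'y-a\,h(\Omega,y),\qquad \xi=(\xi_1,\xi_2)=\big(-\tfrac12(S+azz'),\ az\big).$$
For fixed $a$, the posteriors form an exponential family in $\xi$. Its log partition function $\Lambda$ is finite on the open set $\{S>0\}$, because $\mathcal L$ is bounded in $(B,\Sigma)$ there. So $\Lambda$ is smooth and convex, and $m=\nabla\Lambda(\xi)=(\langle\Omega\rangle,\langle y\rangle)$.

We have $\nabla h(m)=(-\frac12x_0x_0',x_0)$. Substituting (4) shows that the natural parameter of the twin is
$$\tilde\xi=\xi+ta\,\nabla h(\nabla\Lambda(\xi)).$$
The log likelihood therefore changes by
$$ta\{-\tfrac12x_0'\Omega x_0+x_0'\Omega x-\tfrac12x'\Omega x\}=-\tfrac{ta}2(x-x_0)'\Omega(x-x_0),$$
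which proves (i).

Suppose $\xi$ and $\xi^\dagger$ have the same image, with mean parameters $m$ and $m^\dagger$. Then
$$(\xi-\xi^\dagger)\cdot(m-m^\dagger)=-ta\,\{\nabla h(m)-\nabla h(m^\dagger)\}\cdot(m-m^\dagger)\le0 .$$
The left side is the symmetrized Kullback–Leibler divergence between the two posteriors. They must coincide, so $m=m^\dagger$ and hence $\xi=\xi^\dagger$.

The Jacobian matrix of $\xi\mapsto\tilde\xi$ is $I+ta\,\nabla^2h\,\nabla^2\Lambda$. A product of two positive semidefinite matrices has nonnegative eigenvalues, so the determinant is at least one. The change of variables $(z,S)\mapsto\xi$ has determinant proportional to $a^2$, and for the twin it is proportional to $(1+t)^2a^2$. This proves (ii). ∎

The next three lemmas prepare for Proposition 1 and maintain Assumptions 1–3. Write $\Theta=\Theta(M,K)$. The likelihood depends on the data only through $A=Z'Z$, where $Z=[X\ \ W]$. Define
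$$\ell(A)=\log\int\mathcal L\,d\Pi,\qquad\mathcal A_L=\{A:\ (n/L)I\le A\le LnI\}.$$
If $Z_0$ is an $n\times(p+2)$ standard Gaussian matrix and $p\prec n$, then $\|Z_0'Z_0/n-I\|\to0$ in probability. So for any fixed $R,K$ there is an $L$ such that $A\in\mathcal A_L$ w.p.a.1, uniformly over $\mathcal P_n(R,K)$.

**Lemma A.1 (Marginal likelihood).** *For each $L$ there is a $C$ such that $|\ell(A)|\le Cn$ and $|\ell(A)-\ell(\tilde A)|\le C\|A-\tilde A\|$ on $\mathcal A_L$.*

**Proof.** On $\mathcal A_L$, the matrix $(W-XB)'(W-XB)=[-B'\ \ I]\,A\,[-B'\ \ I]'$ lies between $(n/L)I$ and $Ln(1+\|B\|^2)I$. Hence $\mathcal L\le(L/e)^n$ everywhere and $\mathcal L\ge e^{-Cn}$ on $\Theta$. Since $\Pi(\Theta)\ge e^{-Cp}$, the first bound follows.

The function $\ell$ is convex, because $\log\mathcal L$ is affine in $A$. The spectral-norm ball of radius $n/(2L)$ around any point of $\mathcal A_L$ lies in $\mathcal A_{2L}$, where $|\ell|\le Cn$. Convexity now gives the Lipschitz bound. ∎

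**Lemma A.2 (Every prior shrinks).** *Let $n^{-1/2}\prec\rho\prec w^2$. There are constants $\kappa>0$ and $R_1\in(M,R)$ for which the following holds after a non-random rotation of the controls. For large $n$ there exist $(B^\circ,\Sigma^\circ)\in\Theta$, with causal effect $\alpha^\circ$, and $z^\circ\in\mathbb R^2$, with $\|z^\circ\|^2\le R_1^2-M^2+o(1)$, such that*
$$\sup_{(z,S)\in\mathcal C}\Big\{\|\langle\Omega\rangle-(\Sigma^\circ)^{-1}\|+\|d/w-\kappa\,(1+\alpha^\circ,\ 1)'\|\Big\}\to0\tag{A.1}$$
*in probability. Here*
$$\mathcal C=\{(z,S):\ |z-z^\circ|_\infty\le\sqrt\rho,\ \ |S/\nu-\Sigma^\circ+2\rho I|_\infty\le\rho\},$$
*and $O=(a,\hat\phi,H,\hat B_2)$ is drawn from the DGP $P^\circ$ with parameters $(B^\circ,\Sigma^\circ)$ and $\Sigma_X=I$.*

**Proof.** By Assumption 3, choose $R_1\in(M,R)$ and $c_0>0$ with $\Pi(\Theta)\ge(M/R_1)^pe^{4c_0p}$ for large $n$. Put $\eta=(R_1^2-M^2)^{1/2}$.

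*Step 1: the marginal likelihood falls in a random direction.* Independently draw $(B,\Sigma)\sim\Pi(\cdot\mid\Theta)$, a standard Gaussian matrix $X$, and a uniform unit vector $u\in\mathbb R^p$. Generate $W$ from (1). For $v\in\mathbb R^2$, let $\ell_v$ be the value of $\ell$ at $Z_v=[X\ \ W+Xuv']$. If $\epsilon_n\to0$ slowly enough, the event
$$\mathcal E=\{\|\hat B\|\le M+\epsilon_n,\ \ \|\hat B'u\|\le\epsilon_n\}$$
holds w.p.a.1.

Let $q=(2\pi)^{-n}e^{\ell}$ be the prior predictive density of $W$ given $X$. In our experiment, $W$ has conditional density at most $q/\Pi(\Theta)$. Fix $v$ with $\|v\|=\eta$. The substitution $\tilde W=W+Xuv'$ gives
$$\mathbb E\big[1_{\mathcal E}\,e^{\ell_v-\ell_0}\big]\le\frac1{\Pi(\Theta)}\,\mathbb E_X\int q(\tilde W)\,\mathbb P_u\big\{(X,\tilde W-Xuv',u)\in\mathcal E\big\}\,d\tilde W .$$

The vector $b=G^{-1}X'\tilde Wv/\eta$ does not depend on $u$. On the event in the integrand, $\|b-\eta u\|\le M+\epsilon_n$ and $u'b\ge\eta-\epsilon_n$. So $u$ makes an acute angle with $b$, and the sine of this angle is at most $M/R_1+o(1)$. A spherical cap of angle $\vartheta<\pi/2$ has probability at most $\sin^{p-1}\vartheta$. The expectation is therefore at most $e^{-3c_0p}$ for large $n$.

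Let $\mathcal N$ consist of $n$ equally spaced points on the circle $\|v\|=\eta$. By Markov's inequality and a union bound, w.p.a.1
$$\ell_v\le\ell_0-2c_0p\qquad\text{for all }v\in\mathcal N.\tag{A.2}$$

*Step 2: a lower bound at $v=0$.* Partition $\Theta$ into at most $(C/w)^{2p+3}$ cells of Frobenius diameter at most $w$. With probability at least $1-e^{-p}$, the cell containing $(B,\Sigma)$ has prior mass at least $\Pi(\Theta)e^{-p}(w/C)^{2p+3}=e^{-o(n)}$. When $A\in\mathcal A_L$, $\log\mathcal L$ varies by $O(nw)$ over this cell. At $(B,\Sigma)$ it equals $-\frac n2\log|\Sigma|-\frac12\chi^2_{2n}$. Hence, w.p.a.1,
$$\ell_0\ge-\tfrac n2\log|\Sigma|-n-o(n).\tag{A.3}$$

We also have $\|B'u\|\to0$ in probability. By Fubini's theorem, we can fix non-random values $(B^\circ,\Sigma^\circ,u)$ with $\|B^{\circ\prime}u\|\to0$, given which (A.2) and (A.3) still hold w.p.a.1. Rotate the controls so that $u$ is the first coordinate vector, and transport the prior accordingly. This preserves $\Theta$, the sets $\mathcal P_n$, and the posterior for $\Sigma$. Now $B_1^\circ\to0$.

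*Step 3: a non-random point with a prescribed slope.* For a suitable $L$, w.p.a.1 we have $Z_v'Z_v\in\mathcal A_L$ for all $\|v\|\le\eta$. By Lemma A.1, the map $Z\mapsto\ell(Z'Z)$ is $C\sqrt n$-Lipschitz in Frobenius norm on $\{Z'Z\in\mathcal A_L\}$. Extend it to a function $\bar\ell$ on all matrices with the same Lipschitz constant, and set $F(v)=\mathbb E^\circ\bar\ell(Z_v)$.

The function $F$ is $Cn$-Lipschitz, and the Gaussian Poincaré inequality gives $\operatorname{Var}\bar\ell(Z_v)\le Cn$. Hence, along any non-random sequence with $\|v\|\le\eta$,
$$\ell_v=F(v)+O_P(\sqrt n).\tag{A.4}$$
Since $\sqrt n\prec p$ and $\mathcal N$ has spacing $O(1/n)$, (A.2) implies $F(v)\le F(0)-c_0p$ on the whole circle $\|v\|=\eta$.

Set $g=\kappa w\,(\Sigma^\circ)^{-1}(1+\alpha^\circ,1)'$, with the constant $\kappa>0$ small enough that $n\eta\|g\|\le c_0p/2$. Let $v^\circ$ maximize $F(v)+ng'v$ over $\|v\|\le\eta$. The maximum is at least $F(0)$, while the boundary values are at most $F(0)-c_0p/2$. By the Lipschitz bound, $v^\circ$ is at distance at least $cw\succ\sqrt\rho$ from the boundary. Using (A.3) for the second inequality, we have
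$$F(v)\le F(v^\circ)-ng'(v-v^\circ)\ \text{ for }\|v\|\le\eta,\qquad F(v^\circ)\ge-\tfrac n2\log|\Sigma^\circ|-n-o(n).\tag{A.5}$$
Put $z^\circ=B_1^\circ+v^\circ$.

*Step 4: the slope determines the shrinkage.* Write $\ell_O(z,S)$ for $\ell$ as a function of the sufficient statistics. W.p.a.1, $\|G/n-I\|\le\frac12$ and $\|\hat B_2\|\le M+1$. For bounded $z$, and $S/n$ in a compact set of positive definite matrices, Lemma A.1 then gives
$$|\ell_O(z,S)-\ell_O(\tilde z,\tilde S)|\le C\,(n\|z-\tilde z\|+\|S-\tilde S\|).\tag{A.6}$$
With $s=\Omega(z-x)$, differentiation yields
$$\nabla_S\ell_O=-\tfrac12\langle\Omega\rangle,\qquad\nabla_z\ell_O=-a\langle s\rangle,\qquad\nabla_z^2\ell_O=-a\langle\Omega\rangle+a^2\operatorname{Var}(s),$$
where the variance is under the posterior. Thus $\|\langle\Omega\rangle\|\le C$ and $\nabla^2_z\ell_O\ge-CnI$.

The datasets $Z_v$ all have the same $O$. Their remaining statistics are $z=B_1^\circ+v+O_P(n^{-1/2})$ and $S=\nu\Sigma^\circ+O_P(\sqrt n)$. By (A.4) and (A.6),
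$$\ell_O(B_1^\circ+v,\ \nu\Sigma^\circ)=F(v)+O_P(\sqrt n).$$
Apply this at five points: the center and the four corners of the square $|z-z^\circ|_\infty\le2\sqrt\rho$. For a large constant $C_1$, the function
$$f(z)=\ell_O(z,S)-F(v^\circ)+ng'(z-z^\circ)+C_1n\|z-z^\circ\|^2$$
is convex on this square. Recall that $\sqrt n\prec n\rho$. By (A.5) and (A.6), w.p.a.1 and simultaneously for all $S$ allowed in $\mathcal C$, we have $f\le Cn\rho$ at the corners and $f(z^\circ)\ge-Cn\rho$.

By convexity, $|f|\le Cn\rho$ on the square, and so $\|\nabla f\|\le Cn\sqrt\rho$ on the concentric square of half the width. Since $a/n\to1$ and $\sqrt\rho\prec w$, it follows that $\langle s\rangle=g+o_P(w)$ uniformly on $\mathcal C$.

It remains to locate $\langle\Omega\rangle$. Maximizing the likelihood gives $\ell_O(z,S)\le\ell_{\max}(S)=-\frac n2\log|S/n|-n$ for all $(z,S)$. On $\mathcal C$, the bound on $f$ and (A.5) give $\ell_O\ge\ell_{\max}-o(n)$. For symmetric $U$ with $\|U\|\le1$ and small $\epsilon>0$, convexity in $S$ yields
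$$-\tfrac{n\epsilon}2\operatorname{tr}(\langle\Omega\rangle U)\le\ell_{\max}(S+n\epsilon U)-\ell_{\max}(S)+o(n)\le-\tfrac{n\epsilon}2\operatorname{tr}(nS^{-1}U)+Cn\epsilon^2+o(n).$$
Use both $U$ and $-U$, and let $\epsilon\to0$ slowly. This gives $\langle\Omega\rangle=nS^{-1}+o(1)=(\Sigma^\circ)^{-1}+o(1)$ uniformly on $\mathcal C$. Since $d=\langle\Omega\rangle^{-1}\langle s\rangle$, (A.1) follows. ∎

Let $Q$ be the law under which $O$ is distributed as under $P^\circ$ and $(z,S)$ is independently uniform on $\mathcal C$. We use the following elementary fact twice.

(U) If a distribution has density at most $1+o(1)$ times the uniform density on a set, and gives that set probability $1-o(1)$, then it is within $o(1)$ of the uniform distribution in total variation.

**Lemma A.3 (Generating the twins).** *In the setting of Lemma A.2, let $t=t_n\to0$ be nonnegative. There is a random DGP that belongs to $\mathcal P_n(R,2K)$ w.p.a.1 and has $\|\Sigma_X-I\|\to0$ in probability, under which the unconditional law of*
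$$\big(a/(1+t),\ \hat\phi,\ H,\ \hat B_2,\ z,\ S\big)$$
*is within $o(1)$ of $Q$ in total variation.*

**Proof.** Draw the following independently:

- $\Sigma^*$, uniform on the cube $|\Sigma^*-\Sigma^\circ+2\rho I|_\infty\le\rho$, so that $\Sigma^*\le\Sigma^\circ$;
- $B_1^*$, uniform on the square $|B_1^*-z^\circ|_\infty\le\sqrt\rho$;
- $\phi\sim\text{Normal}_{p-1}\big(0,\frac{t}{(1+t)n}I\big)$;
- a $(p-1)\times2$ matrix $\Xi$ whose columns are iid $\text{Normal}(0,H_0^{-1})$ given an auxiliary $H_0\sim\text{Wishart}_{p-1}(n-1,I)$.

Set $\Psi=(I+\Xi\Xi')^{-1}$ and complete the DGP by
$$B_2^*=B_2^\circ+\Xi(\Sigma^\circ-\Sigma^*)^{1/2},\quad X_{i1}\sim\text{Normal}(0,1+t),\quad X_{i2}\mid X_{i1}\sim\text{Normal}(\phi X_{i1},\Psi).$$
We have $\|\Xi\|_F^2=O_P(w)$ and $\|\phi\|=o_P(1)$. Hence $\|\Sigma_X-I\|=o_P(1)$ and $\|B^*\|^2\le\|B_1^*\|^2+\|B_2^*\|^2\le R_1^2+o_P(1)$. So the DGP lies in $\mathcal P_n(R,2K)$ w.p.a.1.

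Until the last paragraph we condition on $\Sigma^*$. All bounds are uniform in its value.

*The pair $(a,\hat\phi)$.* The variable $a_0=a/(1+t)$ is $\chi^2_n$. Given $\Xi$, the pairs $(a_0,\hat\phi)$ and $(H,\hat B_2)$ are independent. Given $(a_0,\Xi)$, the vector $\hat\phi$ is centered normal with covariance $\Gamma=\frac t{(1+t)n}I+\Psi/a$, and
$$\|a_0\Gamma-I\|_F\le\sqrt p\,|a_0/n-1|+\|\Psi-I\|_F=O_P(\sqrt w).$$
By Pinsker's inequality, we may replace this conditional law by $\text{Normal}(0,I/a_0)$ at a cost of $o(1)$ in total variation. The pair $(a_0,\hat\phi)$ then has its $P^\circ$ law and is independent of $(\Xi,H,\hat B_2)$.

*The pair $(H,\hat B_2)$.* Given $\Xi$, we have $H\sim\text{Wishart}(n-1,\Psi)$. The likelihood ratio of $\text{Wishart}(n+1,\Psi)$ to this law is $|H|/\mathbb E|H|$. By Bartlett's decomposition, its variance is
$$\prod_{i=1}^{p-1}\Big(1+\frac2{n-i}\Big)-1=O(w).$$
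So we may take $H\mid\Xi\sim\text{Wishart}(n+1,\Psi)$ at a further cost of $o(1)$. By Bayes' rule, this is exactly the law of $H_0$ given $\Xi$.

After the replacement, therefore, $H\sim\text{Wishart}(n-1,I)$ and $\operatorname{vec}\Xi\mid H\sim\text{Normal}(0,I_2\otimes H^{-1})$. Since $\operatorname{vec}\hat B_2\mid(\Xi,H)\sim\text{Normal}(\operatorname{vec}B_2^*,\Sigma^*\otimes H^{-1})$, we obtain
$$\operatorname{vec}\hat B_2\mid H\sim\text{Normal}(\operatorname{vec}B_2^\circ,\ \Sigma^\circ\otimes H^{-1}).$$
This is the $P^\circ$ law, whatever the value of $\Sigma^*$.

*The statistic $z$.* In the original experiment, $z-B_1^*=B_2^{*\prime}\hat\phi+E'X_1/a=O_P(n^{-1/2})=o_P(\sqrt\rho)$. Moreover, $B_1^*$ is independent of $(O,\,z-B_1^*)$. So, up to $o(1)$ in total variation, $z$ is uniform on its square and independent of $O$.

*The statistic $S$.* Given $\Sigma^*$, $S$ is independent of $(O,z)$, whose approximating law does not depend on $\Sigma^*$. It remains to find the marginal law of $S$. By the Inverse-Wishart normalizing constant, the $\text{Wishart}_2(\nu,\Sigma)$ density at any $S$ integrates over $\Sigma>0$ to $\{(\nu-2)(\nu-3)(\nu-4)\}^{-1}$. So the density of $S/\nu$ is at most $1+o(1)$ times the uniform density on the cube. Also, $S/\nu=\Sigma^*+o_P(\rho)$ lies in the cube w.p.a.1. Fact (U) completes the proof. ∎

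**Proof of Proposition 1.** Enlarging $r_n$ if necessary, assume $r_n\succ n^{-1/2}$, and put $r=2r_n$. Choose $\Delta$, $\rho$ and integers $J\to\infty$ such that
$$r\prec\Delta,\qquad J\Delta\prec\rho\prec w^2 .$$
Set $t_j=j\Delta/w^2$ for $1\le j\le J$. Then $t_J\to0$, $t_Jw^2\prec\rho$ and $t_Jw\prec\sqrt\rho$.

Apply Lemma A.2. In Steps 1 and 2, fix $O$ in an event of probability tending to one on which (A.1) and $a/n\to1$ hold at non-random rates. Let $\mathbb E_{\mathcal C}$ denote the uniform average over $(z,S)\in\mathcal C$.

*Step 1: twins have nearly the same posterior.* With $s=\Omega(z-x)$ as before, posterior variances satisfy
$$\operatorname{Var}(\Omega_{ik})\le-2\,\frac{\partial\langle\Omega_{ik}\rangle}{\partial S_{ik}},\qquad a\operatorname{Var}(s_i)=\langle\Omega_{ii}\rangle-\frac{\partial\langle s_i\rangle}{\partial z_i}.$$
Integrate along the sides of $\mathcal C$, using $\|\langle\Omega\rangle\|\le C$ and $\|\langle s\rangle\|\le Cw$. This gives
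$$\mathbb E_{\mathcal C}\operatorname{Var}(\Omega_{ik})\le\frac C{n\rho},\qquad\mathbb E_{\mathcal C}\operatorname{Var}(s_i)\le\frac Cn\Big(1+\frac w{\sqrt\rho}\Big)\le\frac{Cw^2}{n\rho}.$$
The vector $\zeta=\Omega(x-x_0)=\Omega d-s$ has posterior mean zero, and $\|d\|\le Cw$. Hence $\mathbb E_{\mathcal C}\langle\|\zeta\|^2\rangle\le Cw^2/(n\rho)$.

By Lemma 1(i), the total variation distance $\mathrm{TV}_j$ between $\Pi_{a,z,S}$ and its $t_j$-twin is at most $\langle\min\{1,\frac12t_ja\,\zeta'\Omega^{-1}\zeta\}\rangle$. For large $n$, we have $\|\Omega^{-1}\|\le2K$ unless $\|\Omega-\langle\Omega\rangle\|\ge1/(3K)$. Chebyshev's inequality now gives
$$\max_{j\le J}\ \mathbb E_{\mathcal C}\mathrm{TV}_j\le\frac C{n\rho}+\frac{Ct_Jw^2}\rho\to0 .\tag{A.7}$$

*Step 2: twins have different OLS estimates.* On $\mathcal C$ we have $\hat\alpha(S)=\alpha^\circ+o(1)$, so (A.1) gives $d_2\{d_1-\hat\alpha(S)d_2\}=\kappa^2w^2(1+o(1))$. Consecutive values of $k_j=at_j/(1+t_j)$ differ by $(1+o(1))n\Delta/w^2$. By (5), the OLS estimate increases by at least $\kappa^2\Delta/(2K)$ from each twin to the next.

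Put $c_1=\kappa^2/(5K)$ and define
$$\psi_j(z,S)=\Pi_{(1+t_j)a,\,z,\,S}\big(|\alpha-\hat\alpha(S)|\le c_1\Delta\big).$$
The $J$ intervals that appear in $\psi_j(T_{t_j}(z,S))$ are disjoint, so their probabilities under $\Pi_{a,z,S}$ sum to at most one. By (A.7),
$$\frac1J\sum_{j}\mathbb E_{\mathcal C}\,\psi_j\big(T_{t_j}(z,S)\big)\le\frac1J+\max_j\mathbb E_{\mathcal C}\mathrm{TV}_j\to0.$$

On $\mathcal C$, the map $T_{t_j}$ moves $z$ by $O(t_Jw)=o(\sqrt\rho)$ and moves $S/\nu$ by $O(t_Jw^2)=o(\rho)$. It therefore keeps all but a vanishing fraction of $\mathcal C$ inside $\mathcal C$. By Lemma 1(ii) and fact (U), it carries the uniform distribution on $\mathcal C$ to within $o(1)$ of itself, uniformly in $j$. Hence $J^{-1}\sum_j\mathbb E_{\mathcal C}\psi_j\to0$.

*Step 3: choosing the DGP.* Averaging over $O$ gives $J^{-1}\sum_j\mathbb E_Q\psi_j\to0$. So there are non-random indices $j=j_n$ with $\mathbb E_Q\psi_j\to0$. Under the random DGP of Lemma A.3 with $t=t_j$, this means that
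$$\mathbb E\,\Pi(|\alpha-\hat\alpha|\le c_1\Delta\mid X,W)\to0.$$
By (2), $r+|\hat\alpha-\alpha^*|=o_P(\Delta)$. Therefore
$$\mathbb E\,\Pi(|\alpha-\alpha^*|\le r\mid X,W)\to0.\tag{A.8}$$
By Markov's inequality, (A.8) also holds along some non-random sequence $P_n^*\in\mathcal P_n(R,2K)$ with $\|\Sigma_X-I\|\to0$. We work under this sequence from now on.

*Step 4: the posterior lies on one side.* Note that $|\alpha|\le(\Omega_{22}/\Omega_{11})^{1/2}$ and $|\Omega|\le\Omega_{11}\Omega_{22}$. So $|\alpha|\mathcal L$ is bounded whenever $S>0$, and the posterior mean exists. For $A\in\mathcal A_L$ and $\Omega_{11}\le1$, the same inequalities give $(1+|\alpha|)\mathcal L\le C^n\Omega_{11}^{(n-1)/2}$. Since $\ell\ge-Cn$, there is a $c_2>0$ such that, w.p.a.1,
$$\mathbb E\big[(1+|\alpha|)\,1\{\Omega_{11}<c_2\}\mid X,W\big]\le e^{-n}.\tag{A.9}$$

For $k\in\{0,1\}$, define
$$I_{k}^{\pm}=\int|\alpha-\alpha^*|^k\,1\{\pm(\alpha-\alpha^*)>r,\ \Omega_{11}\ge c_2\}\,\mathcal L\,d\Pi .$$
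Given $(X,\hat B,S_{22},S_{11\cdot2})$, the likelihood depends on $\hat\alpha$ only through the factor $\exp\{-\frac12\Omega_{11}S_{22}(\hat\alpha-\alpha)^2\}$. Suppose that both $I_k^+$ and $I_k^-$ are positive. On the interval $|\hat\alpha-\alpha^*|\le r/2$, the function $\log(I_k^+/I_k^-)$ increases in $\hat\alpha$ with slope at least $c_2S_{22}r$.

By (2), $\hat\alpha$ lies in this interval w.p.a.1 and has conditional density at most $C\sqrt{S_{22}}$. Since $r\sqrt{S_{22}}\to\infty$, we get $|\log(I_k^+/I_k^-)|\to\infty$ in probability. Whether or not one of the integrals vanishes, it follows that
$$|I_k^+-I_k^-|=(1-o_P(1))\,(I_k^++I_k^-).\tag{A.10}$$

By (A.8) and (A.9), $e^{-\ell}(I_0^++I_0^-)\to1$ in probability. With (A.10) for $k=0$, this proves (i). For $k=1$, we have $e^{-\ell}(I_1^++I_1^-)\ge(1-o_P(1))\,r$. The rest of the parameter space contributes $o_P(r)$ to $\mathbb E[\alpha-\alpha^*\mid X,W]$, again by (A.8) and (A.9). So (A.10) gives $|\mathbb E[\alpha\mid X,W]-\alpha^*|\ge(1-o_P(1))\,2r_n$, which proves (ii). ∎

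**Proof of Proposition 2.** Under a flat prior on $B$, the posterior for $\Sigma$ is $\Pi_{\rm flat}=\text{Inverse-Wishart}(\nu_1,\Sigma_1)$, with $\nu_1=\nu_0+\nu$ and $\Sigma_1=\Sigma_0+S$. Under this law $\alpha$ is independent of $\Sigma_{22}$, and
$$\alpha\sim\frac{\Sigma_{1,12}}{\Sigma_{1,22}}+\frac{|\Sigma_1|^{1/2}}{\sqrt{\nu_1}\,\Sigma_{1,22}}\;t_{\nu_1}.$$
The location is $\hat\alpha+O_P(1/n)$ and the squared scale is $(1+o_P(1))\,\sigma_\varepsilon^{*2}/(n\Sigma_{22}^*)$. So $\Pi_{\rm flat}$ satisfies BvM.

Let $\bar\Sigma=\Sigma_1/\nu_1=\Sigma^*+O_P(n^{-1/2})$. W.p.a.1, we have $\|G^{-1}\|\le C/n$ and $\|\hat B\|\le C$, and Bernstein's inequality gives
$$\Pi_{\rm flat}(\|\Sigma-\bar\Sigma\|>\epsilon)\le Ce^{-cn\epsilon^2}\qquad\text{for }0\le\epsilon\le1.\tag{A.11}$$

(i) Let $\mathcal T=\operatorname{diag}(\tau_\delta,\tau_\gamma)\otimes I_p$, $\Gamma=\mathcal T^{1/2}(\Sigma\otimes G^{-1})\mathcal T^{1/2}$ and $b=\mathcal T^{1/2}\operatorname{vec}\hat B$. Integrating out $B$ shows that the posterior for $\Sigma$ is proportional to $e^{\chi}\,d\Pi_{\rm flat}$, where
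$$\chi(\Sigma)=-\tfrac12\log|I+\Gamma|-\tfrac12b'(I+\Gamma)^{-1}b.$$
Here $\chi\le0$, $\|b\|^2\le Cp$ and $\chi(\bar\Sigma)\ge-Cp$. Differentiating, and using $\|(I+\Gamma)^{-1}\|\le1$, shows that $\chi$ is Lipschitz on $\{\Sigma>0\}$ with constant
$$\tfrac12(2p+\|b\|^2)\,\tau\|G^{-1}\|\le C\tau p/n.$$

Put $\epsilon_n=n^{-1/2}+\tau p/n^2$, so that $1\le n\epsilon_n^2\prec n$. By (A.11), $\int e^{\chi-\chi(\bar\Sigma)}d\Pi_{\rm flat}\ge\frac12e^{-Cn\epsilon_n^2}$. Summing over shells of width $\epsilon_n$, and treating $\|\Sigma-\bar\Sigma\|>1$ separately, we get
$$\Pi(\|\Sigma-\bar\Sigma\|>k\epsilon_n\mid X,W)\le Ce^{Cn\epsilon_n^2}\Big\{\sum_{j\ge k}e^{n\epsilon_n^2(Cj-cj^2)}+e^{Cp-cn}\Big\}.$$
This tends to zero for integers $k=k_n\to\infty$, which proves the contraction rate.

If $\tau p\prec n^{3/2}$, let $k_n\to\infty$ slowly. The ball of radius $k_n\epsilon_n$ around $\bar\Sigma$ then carries almost all the mass of both distributions, and $\chi$ varies by $o(1)$ on it. So the posterior is within $o_P(1)$ of $\Pi_{\rm flat}$ in total variation.

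(ii) First give $\delta$ a flat prior, which corresponds to $\tau_\delta=0$ above. Then $\chi$ depends only on $\Sigma_{22}$, so $\alpha$ has exactly its $\Pi_{\rm flat}$ distribution. We have $\chi\le0$ everywhere and $\chi\ge-C\sqrt{np}$ on $\{\|\Sigma-\bar\Sigma\|\le1\}$. By (A.11), this set has posterior probability tending to one.

Given $\Sigma$, the posterior for $\gamma$ is normal with mean $(G+\tau_\gamma\Sigma_{22}I)^{-1}G\hat\gamma$ and covariance at most $\Sigma_{22}G^{-1}$. Given $(\gamma,\Sigma)$,
$$\delta\sim\text{Normal}\big(\hat\delta+\alpha(\gamma-\hat\gamma),\ \sigma_\varepsilon^2G^{-1}\big).$$
So a posterior draw satisfies $\|\delta-\delta^*\|=O_P(\sqrt w)=o_P(w^{1/4})$. Restricting $\delta$ to the ball of radius $R+w^{1/4}$ thus changes the posterior by $o_P(1)$ in total variation, and BvM holds.

For the prior mass, note that $\|\delta\|\le\|B\|\le\|\delta\|+\|\gamma\|$ and that $\|\gamma\|\to0$ in prior probability. For any $0<\epsilon<M$ and large $n$,
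$$c\,\Big(\frac{M-\epsilon}{R+w^{1/4}}\Big)^p\le\Pi\{\Theta(M,K)\}\le\Big(\frac MR\Big)^p,$$
which gives the stated limit.

(iii) The truncation makes the prior covariance positive semidefinite. Since $\mathbb E[\|B\|_F^2\mid\Sigma]\le2$, Markov's inequality gives the prior mass claim. Integrating out $B$ gives $\operatorname{vec}\hat B\sim\text{Normal}(0,I_{2p}/p)$ for every $\Sigma$. The posterior for $\Sigma$ is therefore $\Pi_{\rm flat}$ truncated to $\|\Sigma\|\le\lambda_{\min}(G)/p$. This bound diverges in probability, so the truncation is negligible by (A.11). ∎

**Proof of Corollary 1.** If the inequality failed for some $M$, Assumption 3 would hold along a subsequence. Along it, Proposition 1 with $n^{-1/2}\prec r_n\prec p^2/n^2$ would contradict contraction at rate $n^{-1/2}$. The prior of Proposition 2(ii), which does not depend on $K$, attains equality for every $M<R$. ∎
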